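# A Short Proof of the Asymptotic Optimality of Mollifiers for Spherical Deconvolution

Claude

*Autonomous unpublished manuscript*

Hielscher and Quellmalz determined the asymptotic minimax error of mollifier estimators that invert a spherical convolution operator from noisy samples on a spherical design. We give a short, self-contained proof of their theorem. It rests on the observation that the aliasing error is negligible against the noise for all mollifiers at once, because both are controlled by the norm of the same kernel. The approximation theory of hyperinterpolation is not needed. For an operator whose symbol is asymptotic in modulus to $\alpha n^{-\beta}$, with $\alpha>0$ and $\beta\ge0$, the proof applies to every Sobolev index $s>0$ with $s+\beta>1$, and to all positive quadrature rules of exactness $2N$ with $\mathcal O(N^2)$ nodes.

**Math Subject Classifications.** 65T40, 45Q05, 44A12, 62G05.

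**Keywords and Phrases.** Spherical deconvolution, Funk–Radon transform, minimax risk, mollifiers, quadrature, aliasing.

## 1 Introduction

The Funk–Radon transform [7] assigns to a function on the sphere $\mathbb S^2$ its means over great circles. Like the cosine transform, it is a Fourier multiplication operator $\mathcal M$, and in applications it has to be inverted from finitely many noisy values
$$\mathcal Mf(\boldsymbol\xi_m)+\varepsilon_m,\qquad m=1,\dots,M.$$
The mollifier approach, applied to these two transforms by Louis et al. [12], estimates a smoothed version $\psi\star f$ of $f$ by a quadrature rule. Error bounds for bounded noise and more general sampling sets were obtained recently by Alberti et al. [1].

Hielscher and Quellmalz [9] asked which mollifier $\psi$ minimizes the maximum risk over a ball of the Sobolev space $H^s(\mathbb S^2)$. Their main result, [9, Theorem 3.10], gives an asymptotically optimal mollifier and the exact asymptotic risk. It assumes that the symbol of $\mathcal M$ is asymptotic in modulus to $\alpha n^{-\beta}$ with $\alpha,\beta>0$, that the nodes form a spherical $2N$-design with $M$ of order $N^2$, and that
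$$s>\tfrac{1-\beta}{2}+\tfrac12\sqrt{\beta^2+2\beta+5}. \tag{1.1}$$
Their proof derives lower and upper bounds separately. The upper bound controls the aliasing error by the hyperinterpolation theorem of Hesse and Sloan [8]. Condition (1.1) then arises from comparing its rate with that of the smoothing error at the optimal regularization parameter.

We compare the aliasing error with the noise instead. The estimator is a weighted sum of rotated copies of one kernel $\Psi$. The standard deviation is therefore a multiple of the norm of $\Psi$, and by the triangle inequality the aliasing error is at most a much smaller multiple of the same norm. The mollifier cancels from the comparison. As a result, one two-sided inequality reduces the risk of every mollifier to an explicit diagonal expression, which is easy to minimize.

The tools are the addition theorem, the Cauchy–Schwarz inequality and one Riemann sum. Condition (1.1) is replaced by the weaker conditions $s>0$ and $s+\beta>1$. The latter is exactly what makes point evaluations continuous on $H^{s+\beta}(\mathbb S^2)$.

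Several ingredients have predecessors.

- The optimal filter is Pinsker's [15], see also [4], and our minimization of the diagonal risk follows the idea of [9, Lemma 3.4].
- Measuring a discretization error against the noise is the principle behind the asymptotic equivalence of regression and white noise [3]. Kroll [11] established this equivalence for spherical designs and Gaussian noise. Lemma 3.1 below is an elementary second-moment counterpart.
- The polynomial inequality (2.6) is a special case, with an explicit constant, of [5, Theorem 2.1], and its dyadic summation is as in [13]. Our proof of it multiplies the polynomial by a kernel, a device known from large sieve inequalities, cf. [14].
- As far as we recall, the sum of the squared weights already serves to handle unequal weights in [10].

None of these results is used in the proofs.

Section 2 fixes the notation and proves one estimate for quadrature sums. Section 3 contains the comparison with the diagonal risk in Lemma 3.1, its minimization in Lemma 3.2, and the main result, Theorem 3.3. The remaining risk bounds of [9] follow as corollaries. Statement numbers of [9] refer to the authors' preprint.

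## 2 Polynomials and Quadrature on the Sphere

### 2.1 Spherical harmonics and multiplication operators

The facts in this subsection are standard, see [6]. We write $\mathbb N=\{0,1,\dots\}$ and $a_n=n+\frac12$, and $x\simeq y$ means $x/y\to1$. The norm of $L^2(\mathbb S^2)$, with respect to the surface measure of mass $4\pi$, is denoted by $\|\cdot\|$. The spherical harmonics $Y_n^k$, $n\in\mathbb N$, $|k|\le n$, are an orthonormal basis. They are linked to the Legendre polynomials $P_n$ by the addition theorem
$$\sum_{k=-n}^nY_n^k(\boldsymbol\xi)\overline{Y_n^k(\boldsymbol\eta)}=\frac{2n+1}{4\pi}P_n(\boldsymbol\xi\cdot\boldsymbol\eta).$$
Let $f_n$ be the component of $f$ of degree $n$, and let $\|f\|_{H^s}^2=\sum_na_n^{2s}\|f_n\|^2$. The harmonics of degree at most $N$ span the space $\Pi_N$ of spherical polynomials, and $\Pi_\ell\cdot\Pi_N\subset\Pi_{\ell+N}$.

For $\psi=\sum_n\frac{2n+1}{4\pi}\hat\psi(n)P_n\in L^2([-1,1])$, the addition theorem gives
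$$\psi\star f:=\int_{\mathbb S^2}f(\boldsymbol\eta)\,\psi(\boldsymbol\eta\cdot\circ)\,\mathrm d\boldsymbol\eta=\sum_n\hat\psi(n)f_n,\qquad \|\psi(\boldsymbol\xi\cdot\circ)\|^2=\sum_n\frac{2n+1}{4\pi}|\hat\psi(n)|^2. \tag{2.1}$$
In particular, $K_N=\sum_{n\le N}\frac{2n+1}{4\pi}P_n$ reproduces $\Pi_N$ and satisfies
$$K_N(1)=\|K_N(\boldsymbol\xi\cdot\circ)\|^2=D_N:=\frac{(N+1)^2}{4\pi}.$$
Hence, by the Cauchy–Schwarz inequality,
$$|q(\boldsymbol\xi)|^2\le D_N\|q\|^2,\qquad q\in\Pi_N,\ \boldsymbol\xi\in\mathbb S^2. \tag{2.2}$$

The Fourier multiplication operator with real symbol $(\mu_n)$ is $\mathcal Mf=\sum_n\mu_nf_n$. We set
$$J=\{n\in\mathbb N\mid\mu_n\ne0\},\qquad A=\sup_na_n^\beta|\mu_n|,$$
and always assume that $J\neq\emptyset$ and $A<\infty$. Then $\|\mathcal Mf\|_{H^{s+\beta}}\le A\|f\|_{H^s}$.

### 2.2 Quadrature

Throughout, $Qg=\sum_{m=1}^M\omega_mg(\boldsymbol\xi_m)$ is a quadrature rule with positive weights that is exact on $\Pi_{2N}$. If all weights equal $4\pi/M$, its nodes are called a spherical $2N$-design. Such designs exist with $M=\mathcal O(N^2)$, see [2].

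Exactness yields $\sum_m\omega_m=4\pi$ and
$$Q\big(K_N(\boldsymbol\eta\cdot\circ)^2\big)=D_N,\qquad\boldsymbol\eta\in\mathbb S^2. \tag{2.3}$$
Taking $\boldsymbol\eta=\boldsymbol\xi_m$ and keeping only the $m$-th summand shows that $\omega_m\le1/D_N$. Together with the Cauchy–Schwarz inequality, this gives
$$\frac{(4\pi)^2}{M}\le\sum_{m=1}^M\omega_m^2\le\frac{(4\pi)^2}{(N+1)^2}. \tag{2.4}$$

**Lemma 2.1.** *Let $t>1$ and $c_t=3/(1-2^{1-t})$. If $h\in H^t(\mathbb S^2)$ satisfies $h_n=0$ for all $n\le N$, then $h$ is continuous and*
$$Q|h|\le\sqrt{4\pi}\,c_t\,(N+1)^{-t}\|h\|_{H^t}. \tag{2.5}$$

*Proof.* Let $p\in\Pi_\ell$. Inequality (2.2) for the polynomial $p\,K_N(\boldsymbol\xi\cdot\circ)\in\Pi_{\ell+N}$ at the point $\boldsymbol\xi$ reads
$$D_N^2|p(\boldsymbol\xi)|^2\le D_{\ell+N}\int_{\mathbb S^2}|p(\boldsymbol\eta)|^2K_N(\boldsymbol\xi\cdot\boldsymbol\eta)^2\,\mathrm d\boldsymbol\eta .$$
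Applying $Q$ in the variable $\boldsymbol\xi$ and using (2.3), we obtain
$$Q|p|^2\le\frac{D_{\ell+N}}{D_N}\|p\|^2,\qquad\text{hence}\qquad Q|p|\le\sqrt{4\pi}\,\frac{\ell+N+1}{N+1}\,\|p\|. \tag{2.6}$$

Now write $h=\sum_{j\ge0}p_j$, where $p_j$ collects the degrees $2^j(N+1)\le n<2^{j+1}(N+1)$. Then $\|p_j\|\le2^{-jt}(N+1)^{-t}\|h\|_{H^t}$, so the series converges uniformly by (2.2). For $p_j$, the last fraction in (2.6) is at most $3\cdot2^j$. Summing over $j$ gives (2.5). ∎

## 3 Spherical Deconvolution

### 3.1 The mollifier estimator

Fix $s,S,\sigma>0$ and $\beta\ge0$ with $t:=s+\beta>1$. The noise variables $\varepsilon_m=\varepsilon(\boldsymbol\xi_m)$ are centered and uncorrelated with variance $\sigma^2$.

To a mollifier $\psi\in L^2([-1,1])$ we associate the sequence $\lambda_n=\hat\psi(n)$ for $n\le N$ and $\lambda_n=0$ for $n>N$. The estimator is
$$\mathcal E_{N,\psi}\,g=\sum_{m=1}^M\omega_m\,g(\boldsymbol\xi_m)\,\Psi(\boldsymbol\xi_m\cdot\circ),\qquad \Psi=\sum_{n\in J}\frac{2n+1}{4\pi}\frac{\lambda_n}{\mu_n}P_n. \tag{3.1}$$
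By the addition theorem, this is the estimator written as $\psi\star\mathcal M^+\mathcal L_Ng$ in [9]. Its maximum risk is
$$R_N(\psi)=\sup_{f\in\mathcal B}\mathbb E\,\|f-\mathcal E_{N,\psi}(\mathcal Mf+\varepsilon)\|^2,\qquad \mathcal B=\{f\mid\|f\|_{H^s}\le S,\ f_n=0\text{ for }n\notin J\}.$$
As in [9], the ball is restricted to the orthogonal complement of the nullspace of $\mathcal M$. The candidates for optimality are the mollifiers $\psi^s_{\tilde N}$, $\tilde N>0$, with the coefficients $\hat\psi^s_{\tilde N}(n)=\lambda_n^{\tilde N+1/2}$, where
$$\lambda^L_n=\big(1-(a_n/L)^s\big)_+,\qquad L>0.$$

### 3.2 Lower and upper bounds

For a finitely supported sequence $\lambda$ and a noise level $\tau>0$, we define the diagonal risk
$$r_\tau(\lambda)=B^2+V,\qquad B=S\sup_{n\in J}\frac{|1-\lambda_n|}{a_n^s},\qquad V=\tau\sum_{n\in J}(2n+1)\frac{|\lambda_n|^2}{\mu_n^2}.$$

**Lemma 3.1.** *Let*
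$$\tau=\frac{\sigma^2}{4\pi}\sum_{m=1}^M\omega_m^2,\qquad \gamma=\frac{c_tAS}{\sqrt\tau\,(N+1)^t}. \tag{3.2}$$
*Then every mollifier $\psi$, with associated sequence $\lambda$, satisfies*
$$r_\tau(\lambda)\le R_N(\psi)\le(1+\gamma)^2\,r_\tau(\lambda).$$

*Proof.* Write $\mathcal E=\mathcal E_{N,\psi}$. By (2.1), all functions $\Psi(\boldsymbol\xi_m\cdot\circ)$ have the same norm $\nu$, and $4\pi\tau\nu^2=V$. Since the noise is centered and uncorrelated, we have $\mathbb E\|\mathcal E\varepsilon\|^2=\sigma^2\nu^2\sum_m\omega_m^2=V$ and
$$R_N(\psi)=\sup_{f\in\mathcal B}\|f-\mathcal E\mathcal Mf\|^2+V.$$
Moreover, $\mathcal E$ maps into $\Pi_N$, and $\mathcal Ep=\Psi\star p$ for $p\in\Pi_N$ because $Q$ is exact on $\Pi_{2N}$.

For the lower bound, take $f=Sa_n^{-s}Y_n^0$ with $n\in J$. If $n\le N$, then $\mathcal E\mathcal Mf=\lambda_nf$. If $n>N$, then $\mathcal E\mathcal Mf$ is orthogonal to $f$, and $\lambda_n=0$. In both cases $\|f-\mathcal E\mathcal Mf\|\ge Sa_n^{-s}|1-\lambda_n|$. Thus $R_N(\psi)\ge B^2+V$.

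For the upper bound, let $f\in\mathcal B$ and $h=\sum_{n>N}\mu_nf_n$. Then $\|h\|_{H^t}\le AS$ and
$$f-\mathcal E\mathcal Mf=\sum_{n\in J}(1-\lambda_n)f_n-\mathcal Eh .$$
The sum has norm at most $B$. The aliasing error $\mathcal Eh$ is bounded by the triangle inequality in (3.1) and Lemma 2.1,
$$\|\mathcal Eh\|\le\nu\,Q|h|\le\gamma\sqrt V .$$
Since $2B\sqrt V\le B^2+V$, we conclude that $R_N(\psi)\le(B+\gamma\sqrt V)^2+V\le(1+\gamma)^2(B^2+V)$. ∎

### 3.3 The sharp asymptotics

Put $b=\beta+1$ and
$$C_1=2\int_0^1u^{2\beta+1}(1-u^s)^2\,\mathrm du=\frac{s^2}{b(s+b)(s+2b)},\qquad C_2=\Big(\frac sb\Big)^{\frac b{s+b}}+\Big(\frac bs\Big)^{\frac s{s+b}}.$$
For $x>0$, differentiation shows that the function $L\mapsto S^2L^{-2s}+xL^{2b}$ on $(0,\infty)$ has the minimizer and the minimum
$$L^*(x)=\Big(\frac{sS^2}{bx}\Big)^{\frac1{2s+2b}},\qquad\rho(x)=C_2\,S^{\frac{2b}{s+b}}\,x^{\frac s{s+b}}. \tag{3.3}$$

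To treat injective operators and operators on even functions together, we assume that for $d=1$ or $d=2$,
$$J\text{ differs from }d\mathbb N\text{ by a finite set},\qquad\lim_{J\ni n\to\infty}a_n^\beta|\mu_n|=\alpha>0. \tag{3.4}$$
We then set $\kappa=C_1/(d\alpha^2)$.

**Lemma 3.2.** *Assume (3.4). If $\tau\to0$ and $L\simeq L^*(\kappa\tau)$, then*
$$\inf_\lambda r_\tau(\lambda)\simeq r_\tau(\lambda^L)\simeq\rho(\kappa\tau),$$
*where the infimum runs over all finitely supported sequences.*

*Proof.* Let $W(L)=\sum_{n\in J}2a_n\mu_n^{-2}(\lambda_n^L)^2$. Finitely many terms contribute only $\mathcal O(1)$ to this sum. So (3.4) and a Riemann sum of mesh size $d/L$ give, for $L\to\infty$,
$$W(L)\simeq\frac{2}{\alpha^2}\sum_{n\in d\mathbb N}a_n^{2\beta+1}\big(1-(a_n/L)^s\big)_+^2\simeq\kappa L^{2b}. \tag{3.5}$$
Since $|1-\lambda_n^L|\le(a_n/L)^s$, we have $r_\tau(\lambda^L)\le S^2L^{-2s}+\tau W(L)$. For $L\simeq L^*(\kappa\tau)$, which tends to infinity, the right side is asymptotic to $\rho(\kappa\tau)$.

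Conversely, let $\lambda$ be any finitely supported sequence. Then $0<B<\infty$, so we may define $L>0$ by $B=SL^{-s}$. This implies $|1-\lambda_n|\le(a_n/L)^s$, and thus $|\lambda_n|\ge\lambda_n^L$ for all $n\in J$. Fix $\vartheta\in(0,1)$. By (3.5), there is a constant $c$ such that $W\ge\vartheta\kappa L^{2b}-c$ holds for all values of $L>0$. Therefore
$$r_\tau(\lambda)\ge S^2L^{-2s}+\tau W(L)\ge\vartheta\,\rho(\kappa\tau)-c\tau .$$
As $\tau=o(\rho(\kappa\tau))$ and $\vartheta<1$ is arbitrary, the claim follows. ∎

**Theorem 3.3.** *Let $s,S,\sigma>0$, $\beta\ge0$ and $s+\beta>1$, and let the symbol of $\mathcal M$ satisfy (3.4). For each $N$, let $Q$ be a positive quadrature rule that is exact on $\Pi_{2N}$ and has $M=\mathcal O(N^2)$ nodes. Define $\tau$ by (3.2) and put $\tilde N^*=L^*(\kappa\tau)$. Then, as $N\to\infty$,*
$$\inf_{\psi\in L^2([-1,1])}R_N(\psi)\simeq R_N\big(\psi^s_{\tilde N^*}\big)\simeq\rho(\kappa\tau).$$
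*In particular, for spherical $2N$-designs and $d=1$, the parameter and the minimax error are*
$$\tilde N^*=\Big(\frac{sS^2M\alpha^2}{4\pi\sigma^2C_1(\beta+1)}\Big)^{\frac1{2s+2\beta+2}},\qquad \rho(\kappa\tau)=C_2\Big(\frac{4\pi\sigma^2C_1}{\alpha^2M}\Big)^{\frac s{s+\beta+1}}S^{\frac{2\beta+2}{s+\beta+1}} .$$

*Proof.* By (2.4), $\tau$ is of exact order $N^{-2}$. Hence $\tau\to0$, $\gamma=\mathcal O(N^{1-t})\to0$ and $\tilde N^*=\mathcal O(N^{1/(t+1)})=o(N)$. For large $N$, the sequence associated with $\psi^s_{\tilde N^*}$ is therefore $\lambda^L$ with $L=\tilde N^*+\frac12$. Lemma 3.1 gives
$$\inf_\lambda r_\tau(\lambda)\le\inf_\psi R_N(\psi)\le R_N\big(\psi^s_{\tilde N^*}\big)\le(1+\gamma)^2r_\tau(\lambda^L).$$
Both ends are asymptotic to $\rho(\kappa\tau)$ by Lemma 3.2. For a design, $\tau=4\pi\sigma^2/M$. ∎

Condition (1.1) is equivalent to $t>\frac12\big(b+\sqrt{b^2+4}\big)$. It implies $s>0$ and $t>1$, so Theorem 3.3 contains [9, Theorem 3.10].

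**Remark 3.4.** For $t>2$, even Lemma 2.1 can be skipped. The addition theorem and the Cauchy–Schwarz inequality give
$$|h(\boldsymbol\xi)|^2\le\|h\|_{H^t}^2\sum_{n>N}\frac{2n+1}{4\pi}a_n^{-2t}=\mathcal O(N^{2-2t})\,\|h\|_{H^t}^2 .$$
With this bound in place of (2.5), Lemma 3.1 holds with $\gamma=\mathcal O(N^{2-t})$ when $M=\mathcal O(N^2)$. This covers the whole range (1.1) whenever $\beta\ge\frac12$. □

If the limit in (3.4) does not exist, the same two lemmas give the bounds of [9, Theorems 3.6 and 3.9].

**Corollary 3.5.** *Let $s,S,\sigma>0$, $\beta\ge0$ and $s+\beta>1$. Assume $0<\alpha_-\le a_n^\beta|\mu_n|\le\alpha_+$ for all $n\in J$. Let the rules $Q$ be exact on $\Pi_{2N}$, with weights $4\pi\delta_1/M\le\omega_m\le4\pi\delta_2/M$ for fixed $\delta_1,\delta_2>0$. Put*
$$\tau_-=\frac{4\pi\sigma^2\delta_1}{\alpha_+^2M},\qquad\tau_+=\frac{4\pi\sigma^2\delta_2}{\alpha_-^2M}.$$
*Then, as $N\to\infty$,*
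$$(1-o(1))\,\rho(C_1\tau_-)\le\inf_\psi R_N(\psi)\le(1+o(1))\,\rho(C_1\tau_+),$$
*where the lower bound requires $J=\mathbb N$ and the upper bound requires $M=\mathcal O(N^2)$.*

*Proof.* We have $\tau_-a_n^{2\beta}\le\tau\mu_n^{-2}\le\tau_+a_n^{2\beta}$ for $n\in J$. So $r_\tau$ is at most the diagonal risk of the symbol $(a_n^{-\beta})_{n\in\mathbb N}$ at the noise level $\tau_+$. If $J=\mathbb N$, it is at least the one at the level $\tau_-$. Both levels tend to zero, since $M\ge(N+1)^2$ by (2.4).

Now apply Lemma 3.2 to this symbol, for which $\kappa=C_1$, together with Lemma 3.1. For the upper bound take $\psi^s_{\tilde N}$ with $\tilde N=L^*(C_1\tau_+)$. As before, $M=\mathcal O(N^2)$ ensures $\tilde N=o(N)$ and $\gamma\to0$. ∎

In [9] these bounds are displayed without the factors $1\pm o(1)$, but they are derived up to terms of lower order. The lower bound has to be read in this way: for fixed $N$ it is unbounded in $\sigma$, whereas $R_N(0)\le4^sS^2$.

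**Application to the Funk–Radon and cosine transforms.** Let $\mathcal F$ be the Funk–Radon transform, normalized as a mean value, and let $\mathcal Cf(\boldsymbol\xi)=\int_{\mathbb S^2}|\boldsymbol\xi\cdot\boldsymbol\eta|f(\boldsymbol\eta)\,\mathrm d\boldsymbol\eta$. Their symbols are classical [7, 16]. They vanish for odd $n$, and for even $n$ they equal
$$P_n(0)=(-1)^{n/2}2^{-n}\binom n{n/2}\qquad\text{and}\qquad-\frac{4\pi P_n(0)}{(n-1)(n+2)},$$
respectively. By Stirling's formula, (3.4) holds with $d=2$. The parameters are $\beta=\frac12$, $\alpha^2=2/\pi$ for $\mathcal F$, and $\beta=\frac52$, $\alpha^2=32\pi$ for $\mathcal C$. The set $\mathcal B$ is the Sobolev ball of even functions, and only the even part of a mollifier enters (3.1). Inserting these values into Theorem 3.3 gives the following result.

**Corollary 3.6.** *Let $S,\sigma>0$, and let the nodes be spherical $2N$-designs with $M=\mathcal O(N^2)$. Assume $s>\frac12$ for $\mathcal F$ and $s>0$ for $\mathcal C$. As $N\to\infty$, the minimax error of the estimators (3.1) is asymptotically attained by the even part of $\psi^s_{\tilde N^*}$, where*
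$$\tilde N^*_{\mathcal F}=\Big(\frac{S^2M(s+\frac32)(s+3)}{\pi^2\sigma^2s}\Big)^{\frac1{2s+3}},\qquad \tilde N^*_{\mathcal C}=\Big(\frac{16S^2M(s+\frac72)(s+7)}{\sigma^2s}\Big)^{\frac1{2s+7}}.$$
*This error is asymptotic to*
$$C_2\Big(\frac{2\pi^2\sigma^2s^2}{3(s+\frac32)(s+3)M}\Big)^{\frac{2s}{2s+3}}S^{\frac6{2s+3}}\qquad\text{and}\qquad C_2\Big(\frac{\sigma^2s^2}{56(s+\frac72)(s+7)M}\Big)^{\frac{2s}{2s+7}}S^{\frac{14}{2s+7}},$$
*respectively, where $C_2$ is taken with $b=\frac32$ and $b=\frac72$.*

This is [9, Corollary 3.11] for a larger range of $s$. Some exponents in the formulas (3.17)–(3.19) of that preprint are misprinted. Those given here agree with its general formulas (3.13) and (3.15).
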